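# A computational threshold for calibrated Byzantine-robust distributed regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much data a site must hold for Byzantine-robust regression to be accurate in every coordinate. There are $m$ sites with $n$ observations each and a common slope in $\mathbb R^p$. A fixed fraction of the sites, below one half, is Byzantine. Calibrating each site by its own Hessian requires $n>p$. For heterogeneous Gaussian designs and finite-variance errors, we show that the optimal sup-norm error $n^{-1/2}$ is attainable once $n\gtrsim p/m$, whereas efficient estimation has its threshold at $n\approx p/\sqrt m$. Above this threshold, composing messages along chains of sites and solving a convex max–min problem gives the optimal rate. The running time is polynomial when each site knows its population covariance and quasi-polynomial otherwise. Below the threshold, when $n$ is a large power of $m$, the tensor PCA conjecture implies that every polynomial-time estimator of a single coefficient misses the optimal rate by any prescribed power of $m$. This holds even for identical sites with standard Gaussian covariates and errors.

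## 1 Introduction

Byzantine-robust procedures estimate a parameter from sites of which some may send arbitrary messages. When a fixed fraction of sites is faulty, no coefficient can be estimated to better than order $n^{-1/2}$, where $n$ is the local sample size (Chen et al. 2018; Yin et al. 2018). Wu and Shi (2026) observe that unequal local curvature gives an attacker additional room. They multiply each local score by an approximate inverse of the local Hessian before trimming. Conditional on a calibration event, they obtain the rate $n^{-1/2}$ in sup norm, up to a logarithm.

That event fails when a site has no more observations than there are active coefficients (Proposition 1). The pooled sample may nevertheless be large. We therefore ask: *if no site can calibrate itself, can the sites calibrate one another, and how small may $n$ then be?* For a dense slope and polynomially related $m,n,p$, the answer is as follows.

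| Local sample size | Sup-norm error of order $n^{-1/2}$ |
|---|---|
| $n\le p$ | site-wise calibration is unavailable |
| $n\ge p/m^{1/2-\epsilon}$ | attained efficiently (Theorem 2) |
| $n\le p/m^{1/2+\epsilon}$ | not attainable efficiently in general, under the tensor PCA conjecture (Theorem 3) |
| $n\ge Cp/m$ | attained by exhaustive search (Theorem 1) |

Existing guarantees do not reach this range in sup norm. The coordinatewise analyses of Tu et al. (2021) and Wang et al. (2026) use a pilot of local-sample accuracy and an effective dimension below $n$. Spectral filtering tolerates $n\ll p$, but it controls Euclidean error, of order at least $\sqrt{p/(mn)}$ (Su and Xu 2019). This is $\sqrt{p/m}$ times the rate sought here. Work on regression from batches also concerns Euclidean error (Das et al. 2023; Diakonikolas et al. 2025). Known computational barriers in robust regression arise from sparsity (Brennan and Bresler 2020), a corrupted majority, or ill-conditioning (Adil et al. 2026). Our hard instance has none of these features. The related problem of certifying that a least-squares coefficient survives deletions is studied by Rubinstein and Hopkins (2025).

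Several ingredients have earlier sources.

- Theorem 1 applies the resilience principle of Steinhardt et al. (2018).
- Products of centered sample covariances appear in higher-order influence functions (Robins et al. 2008).
- Spectral bounds for unfolded tensors come from Montanari and Richard (2014) and Hopkins et al. (2015). Our grouping of matrix factors is modeled on operator-valued Haagerup inequalities (Buchholz 1999).
- Estimating the mean of a matrix with corrupted indices is studied by Acharya et al. (2022) and Chen et al. (2024).
- Noise completion and finite-field designs are used in the reductions of Brennan and Bresler (2020).

To our knowledge, the threshold, the chained estimator and the embedding of a spiked tensor in a Gaussian regression design are new.

Section 2 states the model and Section 3 constructs the estimators. Section 4 gives the upper bounds and the reduction, and Section 5 discusses their limits. The probability calculations are in the appendices.

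## 2 Model and the limit of site-wise calibration

### 2.1 Heterogeneous common-slope model

The honest set $\mathcal H\subseteq[m]$ is fixed and unknown. At most $\alpha m$ workers lie outside it, where $\alpha\in(0,1/2)$ is fixed and $m\ge3$. These workers know $\beta^*$ and all honest data, and may send anything. Put $N=mn$.

**Assumption 1.** Honest sites are independent. Site $k$ holds $n$ independent copies of
$$Y=a_k+x^{\mathsf T}\beta^*+\varepsilon,\qquad x\sim N(\bar x_k,\Sigma_k),\qquad \Lambda^{-1}I\preceq\Sigma_k\preceq\Lambda I .$$
The error is independent of $x$. Its law may depend on $k$ and has variance at most $\sigma^2$.

This is the location submodel of Wu and Shi (2026), with Gaussian designs and finite variance. Its slope is common to all quantile levels. Our upper bounds use least-squares scores, while the lower bound applies to every estimator.

Differencing disjoint pairs of observations and dividing by $\sqrt2$ removes the intercept and the covariate mean. For the upper bounds we may thus write $y_k=X_k\beta^*+\xi_k$. There are $\bar n=\lfloor n/2\rfloor$ independent $N(0,\Sigma_k)$ rows, and the errors are independent of them with second moments at most $\sigma^2$.

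Throughout,
$$\gamma=\tfrac12(\alpha+\tfrac12),\qquad b=\lfloor\gamma m\rfloor,\qquad g=m-b,\qquad c_\gamma=(1-2\gamma)^{-1}.$$
Constants depend only on $\alpha$ and $\Lambda$ unless stated otherwise. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_*$ for the nuclear norm.

### 2.2 Why a small site cannot calibrate itself

The contraction result of Wu and Shi (2026) requires $I-\Theta\widehat A_k$ to shrink $s$-sparse vectors in sup norm. Here $\widehat A_k$ is the profiled smoothed composite-quantile Hessian and $\Theta$ is the calibration matrix.

**Proposition 1.** *For any number of quantile levels, $\operatorname{rank}\widehat A_k\le n-1$. If $n\le s$, then for every $\Theta$ the matrix $I-\Theta\widehat A_k$ fixes a nonzero $s$-sparse vector.*

*Proof.* The Schur complement defining $\widehat A_k$ is a sum, over quantile levels, of weighted covariance matrices of $x_{k1},\dots,x_{kn}$. It annihilates every $v$ for which $x_{ki}^{\mathsf T}v$ is constant in $i$. These $n-1$ linear conditions have a nonzero solution supported on any $s$ coordinates. $\square$

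The same argument applies to least squares. From now on the slope is dense, so $s=p$.

## 3 Calibration along chains of sites

### 3.1 An exhaustive benchmark

For $S\subseteq[m]$, let $\widehat\beta(S)$ be the minimum-norm least-squares fit to the data reported by the sites in $S$. Define
$$\widehat\beta^{\rm ex}_j=\max_{|W|=g}\ \min_{|W'|=g}\ \widehat\beta_j(W\cap W').\tag{1}$$
Either player may choose a set of honest sites, and the fit then uses only honest data. Computing (1) directly takes time exponential in $m$.

### 3.2 Chained messages

Suppose each honest site has a nonrandom matrix $\Theta_k$ with
$$\|I-\Theta_k\Sigma_k\|\le\mu<1.\tag{2}$$
Ideal population calibration, $\Theta_k=\Sigma_k^{-1}$, gives $\mu=0$. The choice $\Theta_k=\Lambda^{-1}I$ needs no knowledge of $\Sigma_k$ and gives $\mu=1-\Lambda^{-2}$.

Fix a depth $d$. Each site forms disjoint folds $(X_{kt},y_{kt})$ of sizes $n_t=\lfloor\bar n/(2t^2)\rfloor$, for $t=1,\dots,d$. Its calibrated message from fold $t$ at the point $\beta$ is
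$$\Phi_{kt}(\beta)=\beta+n_t^{-1}\Theta_kX_{kt}^{\mathsf T}(y_{kt}-X_{kt}\beta).$$
For every chain $I=(k_1,\dots,k_d)\in[m]^d$, the server collects
$$z_I=\Phi_{k_1,1}\circ\cdots\circ\Phi_{k_d,d}(0).$$
A chain that contains a Byzantine site may have any value. Even an honest chain is inaccurate, because each step can multiply the error by about $\sqrt{p/n}$. Accuracy has to come from cancellation among chains.

### 3.3 Max–min aggregation

A *slice of order $a$* of an array on $[m]^d$ is a matrix formed as follows. Choose $a$ positions, fix the other indices, and assign each chosen position to the rows or to the columns. Write $|M|$ for the sum of the entries of $M$. Let $\mathcal P$ be the set of probability arrays $\pi$ on $[m]^d$ such that

- **(P1)** every entry of an order-one slice $M$ is at most $|M|/g$;
- **(P2)** every slice $M$ of order $a$ satisfies $\|M\|_*\le g^{-a/2}|M|$.

The set $\mathcal P$ is convex. It contains the uniform law on $G^d$ whenever $|G|=g$, since the slices of that law are constant on one block and zero elsewhere. The estimator is
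$$\widehat\beta_j=\max_{\pi\in\mathcal P}\ \min_{\pi'\in\mathcal P}\ \frac{\sum_I\pi_I\pi'_I\,z_{I,j}}{\sum_I\pi_I\pi'_I}.\tag{3}$$

The denominator is bounded away from zero. Two probability vectors $u,u'$ on $[m]$ with atoms at most $1/g$ satisfy $\sum_k(1/g-u_k)(1/g-u'_k)\ge0$, and hence $\sum_ku_ku'_k\ge(m-2b)/g^2$. By (P1), this applies to the conditional law of each index given the preceding ones. The denominator is therefore at least $\{(m-2b)/g^2\}^d$.

**Algorithm 1 (chained calibration).**

1. Start with the list containing only the zero vector.
2. For $t=d,\dots,1$, broadcast the list. Each site returns $\Phi_{kt}$ at every listed point, and the replies form the new list.
3. Return (3) for $j=1,\dots,p$.

The inequality $\widehat\beta_j\ge\theta$ is equivalent to $\max_\pi\min_{\pi'}\sum_I\pi_I\pi'_I(z_{I,j}-\theta)\ge0$. This is a bilinear game over a convex set defined by at most $(3m)^d$ slices. Bisection and the ellipsoid method (Grötschel et al. 1988) compute (3) in time polynomial in $m^d$, $p$ and the number of digits. We ignore rounding error below.

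## 4 Nonasymptotic analysis and a computational lower bound

### 4.1 The statistical threshold

**Theorem 1.** *Under Assumption 1, suppose $n\ge C_1\max(1,p/m)$. With probability at least $1-Ce^{-cm}$, for all Byzantine reports,*
$$\|\widehat\beta^{\rm ex}-\beta^*\|_\infty\le C\sigma\Big\{n^{-1/2}+\sqrt{\log(p)/N}\Big\}.$$

The proof is in Appendix B. The sample-size condition has the right order, since the pooled design has a kernel when $N<p$.

### 4.2 The chained estimator

Two lemmas control (3). The first is deterministic.

**Lemma 1.** *Let $|G|=g$ and $\pi\in\mathcal P$, and let $T$ be an array on $G^d$. Fix $a$ positions and their assignment to rows and columns. If all the corresponding slices of $T$ have spectral norm at most $L$, then*
$$\Big|\sum_{I\in G^d}\pi_IT_I\Big|\le L\,(c_\gamma/\sqrt m)^a\,\pi(G^d).$$

*Proof.* Let $M$ be a corresponding slice of $\pi$, and let $M_G$ be its submatrix with all free indices in $G$. By (P1), restricting one position to $G$ retains at least the fraction $(m-2b)/g$ of the mass. Thus $|M_G|\ge\{(m-2b)/g\}^a|M|$. By (P2),
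$$\|M_G\|_*\le\|M\|_*\le\{\sqrt g/(m-2b)\}^a|M_G|\le(c_\gamma/\sqrt m)^a|M_G|.$$
Apply the duality of the nuclear and spectral norms, and sum over the fixed indices in $G$. $\square$

For an honest site, put $\widehat\Sigma_{kt}=X_{kt}^{\mathsf T}X_{kt}/n_t$ and
$$B_k=I-\Theta_k\Sigma_k,\qquad F_{kt}=\Theta_k(\Sigma_k-\widehat\Sigma_{kt}),\qquad\zeta_{kt}=\Theta_kX_{kt}^{\mathsf T}\xi_{kt}/n_t .$$
Then $\Phi_{kt}(\beta)-\beta^*=(B_k+F_{kt})(\beta-\beta^*)+\zeta_{kt}$. On honest chains, $z_{I,j}-\beta^*_j$ is consequently the sum of all the *words*
$$e_j^{\mathsf T}D_1\cdots D_{t-1}\zeta_{k_t,t}\quad(1\le t\le d),\qquad\qquad -e_j^{\mathsf T}D_1\cdots D_d\,\beta^*,\tag{4}$$
in which each $D_i$ is either $B_{k_i}$ or $F_{k_i,i}$. Define
$$\eta=C_2\,d^2\log(mp)\Big(\frac p{n\sqrt m}+\frac1{\sqrt m}+\frac1n\Big)^{1/2}.$$

**Lemma 2.** *Suppose Assumption 1 and (2) hold, $C_2$ is large enough, and $\eta<1$. With probability at least $1-C/m$, there is a set $G\subseteq\mathcal H$ of size $g$ with the following property. For each word with $a$ factors $F$, the positions carrying $F$ or $\zeta$ can be assigned to rows and columns so that all the corresponding slices over $G^d$ have norm at most*
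$$\frac{Ct^2\sigma}{\sqrt n}\,\mu^{t-1-a}(\eta/c_\gamma)^am^{(a+1)/2}\qquad\text{or}\qquad\|\beta^*\|\,\mu^{d-a}(\eta/c_\gamma)^am^{a/2},$$
*for the first and second forms in (4), respectively.*

The proof is in Appendix C. Its main step shows that two consecutive factors $F$, suitably arranged, contribute about $\sqrt m\,p/n$ to the spectral norm. Lemma 1 divides their contribution by $m$. This is the source of the threshold.

**Theorem 2.** *Suppose Assumption 1 and (2) hold and $\varrho=\mu+\eta<1$. With probability at least $1-C/m$, for all Byzantine messages,*
$$\|\widehat\beta-\beta^*\|_\infty\le\frac{C\sigma}{(1-\varrho)^3\sqrt n}+\varrho^d\|\beta^*\|.$$

*Proof.* Take $G$ from Lemma 2. Either player in (3) may use the uniform law on $G^d$, so
$$|\widehat\beta_j-\beta_j^*|\le\sup_{\pi\in\mathcal P}\frac{\big|\sum_{I\in G^d}\pi_I(z_{I,j}-\beta_j^*)\big|}{\pi(G^d)}.$$
Apply Lemmas 1 and 2 to each word. By the binomial theorem, the words ending in $\zeta_{k_t,t}$ contribute at most $Ct^2\sigma n^{-1/2}\varrho^{t-1}$. Those ending in $\beta^*$ contribute at most $\varrho^d\|\beta^*\|$. Finally, $\sum_tt^2\varrho^{t-1}\le2(1-\varrho)^{-3}$. $\square$

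### 4.3 Hardness below the threshold

In tensor PCA of order $D$ and strength $\vartheta$, one observes either $T=W$ or $T=\vartheta x^{\otimes D}+W$. Here $x$ is uniform on $\{\pm1\}^r$, and $W$ has $r^D$ independent standard normal entries.

**Conjecture 1 (tensor PCA).** *Fix $D\ge3$ and $\epsilon>0$, and let $\vartheta=r^{-D/4-\epsilon}$. No randomized test running in time polynomial in $r$ has both error probabilities at most $1/3$ for infinitely many $r$.*

The barrier $r^{-D/4}$ is supported by sum-of-squares and low-degree lower bounds (Hopkins et al. 2017; Kunisky et al. 2019) and by a reduction from a variant of planted clique (Brennan and Bresler 2020). The best known algorithms below it take time $\exp(r^{\Omega(1)})$ (Wein et al. 2019). We use only the case $\epsilon=1$.

Call the model *homogeneous* if $a_k=0$, $x\sim N(0,I)$ and $\varepsilon\sim N(0,1)$ at every honest site. In this subsection $X_k$ is the original $n\times p$ design, and constants may also depend on $d$. Let $q\ge1/\alpha$ be a fixed power of two, so that $q\ge4$.

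**Theorem 3.** *Fix $d\ge2$. Let $r$ be a large prime, and suppose*
$$m=qr^{q/2},\qquad n\ge m^{3d},\qquad 100d\le\kappa:=p/n\le m.$$
*There is a constant $c_0>0$ for which the following holds. Suppose that, in the homogeneous model, an estimator satisfies*
$$|\widehat\beta_1-\beta^*_1|\le\frac{c_0}{m\sqrt n}\Big(\frac p{n\sqrt m}\Big)^{d/2}\tag{5}$$
*with probability at least $3/4$, for every $\beta^*\in[-1,1]^p$ and every Byzantine strategy. Then one call to it, with additional time polynomial in $N$, solves tensor PCA of order $D=dq/2$ and strength $\vartheta=r^{-D/4-1}$. Both error probabilities are at most $1/4+o(1)$ as $r\to\infty$.*

The estimator may see all the reported records. For an interactive protocol, the running time includes the work of the sites. The proof uses two lemmas from Appendix D. The first turns the spike into a Byzantine set.

**Lemma 3.** *There is an explicit linear map $L$ with $\|L\|\le q^{3/2}$ such that, for every $x\in\{\pm1\}^r$, the vector $s=Lx^{\otimes q/2}\in\mathbb R^m$ has $m/q$ entries equal to $1-q$ and all other entries equal to $1$.*

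The second constructs a change of slope that honest sites see only through a term of degree $d$ in $s$.

**Lemma 4.** *Under the size conditions of Theorem 3, let $X_1,\dots,X_m$ be independent standard Gaussian designs. In polynomial time one can compute from them a polynomial map $v:\mathbb R^m\to\mathbb R^p$ and a linear map $\mathcal A:(\mathbb R^m)^{\otimes d}\to(\mathbb R^n)^m$ such that, almost surely, for all $s$,*
$$v(s)_1=1,\qquad X_kv(s)=(\mathcal As^{\otimes d})_k\quad\text{whenever }s_k=1.\tag{6}$$
*With probability $1-o(1)$,*
$$\|\mathcal A\|\le C\sqrt N\,\kappa^{-d/2},\qquad\sup_{\|s\|_\infty\le q}\|v(s)\|\le Cm^d\kappa^{-d/2}.\tag{7}$$

*Proof of Theorem 3.* Given $T$, draw the designs and put
$$\delta=c\,\vartheta\kappa^{d/2}/\sqrt N,\qquad\mathcal R=(\delta/\vartheta)\,\mathcal AL^{\otimes d}.$$
Choose $c$ so that (7) implies $\|\mathcal R\|\le1$. If $\|\mathcal R\|>1$, the test guesses. Otherwise draw independent vectors $\beta^0\sim N(0,(\log p)^{-2}I_p)$ and $w\sim N(0,I_N)$, and form the stacked responses
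$$y=X\beta^0+\mathcal RT+(I-\mathcal R\mathcal R^{\mathsf T})^{1/2}w.$$
Run the estimator on $(X_k,y_k)_{k\le m}$, and declare a spike if $\widehat\beta_1-\beta^0_1>\delta/2$.

Since $r\le\sqrt m$, we have $\vartheta\ge m^{-d/4-1/2}$. The right side of (5) is therefore at most $\delta/3$ when $c_0=c/3$. Conditionally on $(X,\beta^0,x)$, the vector $\xi=\mathcal RW+(I-\mathcal R\mathcal R^{\mathsf T})^{1/2}w$ is standard normal.

*Without a spike*, $y=X\beta^0+\xi$ is an uncorrupted sample. Also $\|\beta^0\|_\infty\le1$ with probability $1-o(1)$. By (5), the test is correct with probability at least $3/4-o(1)$.

*With a spike*, let $s=Lx^{\otimes q/2}$. Then
$$y_k=X_k\beta^0+\delta(\mathcal As^{\otimes d})_k+\xi_k\quad\text{for every }k.\tag{8}$$
Declare the sites with $s_k=1$ honest. The other sites number $m/q\le\alpha m$. By (6), every honest site satisfies $y_k=X_k\beta^*+\xi_k$, where
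$$\beta^*=\beta^0+\delta v(s),\qquad\beta^*_1=\beta^0_1+\delta.$$

This slope depends on the designs, but negligibly. By (7), $\delta\|v(s)\|\le Cm^d/\sqrt N\le CN^{-1/6}$. Given $(X,x)$, the law of $\beta^*$ is thus within total variation $CN^{-1/6}\log p=o(1)$ of $N(0,(\log p)^{-2}I)$.

It follows that the joint law of $(X,y,\beta^0)$ is within $o(1)$ of its law in the following experiment. Draw $\beta^*$ from that normal distribution, independently of $(X,\xi,x)$, and give the honest sites genuine data. The Byzantine sites draw their own designs and errors, compute $\beta^0=\beta^*-\delta v(s)$, and act on the responses (8).

Conditionally on $(x,\beta^*)$, this is a valid attack on the homogeneous model. Moreover $\beta^*\in[-1,1]^p$ with probability $1-o(1)$. Hence $\widehat\beta_1-\beta_1^0\ge2\delta/3$ with probability at least $3/4-o(1)$. $\square$

### 4.4 The threshold

**Corollary 1.** *Let $\sigma=1$, $\|\beta^*\|_\infty\le1$ and $m\to\infty$. In (a)–(c), suppose $m\le p\le m^K$ and $n\le m^K$ for a fixed $K$. A sup-norm error $O(n^{-1/2})$ is attained with probability $1-o(1)$:*

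*(a) by exhaustive search, if $n\ge C_1p/m$;*

*(b) in time $m^{O(\log m)}$, with unknown heterogeneous covariances, if $n\ge C_Kp\log^6(m)/\sqrt m$;*

*(c) in polynomial time, with ideal population calibration, if $n\ge p/m^{1/2-\epsilon}$ for a fixed $\epsilon\in(0,1/2)$.*

*Conversely, assume Conjecture 1. For every rational $\theta\in(1/2,1)$ and every $A>0$, the following holds for each sufficiently large fixed integer $K$.*

*(d) Along $n=m^K$ and $p=\lceil nm^\theta\rceil$, no polynomial-time estimator guarantees $|\widehat\beta_1-\beta_1^*|\le m^An^{-1/2}$ with probability $3/4$ for all large $m$. This is true even in the homogeneous model.*

*Proof.* Part (a) is Theorem 1. For (b) and (c), note that $\|\beta^*\|\le\sqrt p$. It therefore suffices in Theorem 2 to keep $\varrho$ away from one and to have $\varrho^d\le m^{-K}$.

For (b), take $\Theta_k=\Lambda^{-1}I$ and $d=\lceil2K\Lambda^2\log m\rceil$. Then $\varrho\le1-\Lambda^{-2}/2$ when $C_K$ and $m$ are large. For (c), take $\mu=0$ and $d=\lceil3K/\epsilon\rceil$. Then $\varrho\le m^{-\epsilon/3}$ for large $m$.

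For (d), choose $d>2(A+1)/(\theta-1/2)$ and $K\ge3d$. The right side of (5) eventually exceeds $m^An^{-1/2}$, and $N$ is polynomial in $r$. Theorem 3 then contradicts Conjecture 1. $\square$

If Conjecture 1 is assumed for quasi-polynomial tests, the same proof excludes quasi-polynomial estimators in (d). The exponent $1/2$ is then optimal in (b) as well as in (c).

## 5 Conclusion and Discussion

Sites can calibrate one another. Their messages can be combined efficiently at the optimal coordinatewise rate when each site holds only about $p/\sqrt m$ observations. Between $p/m$ and $p/\sqrt m$ that rate is still statistically attainable, but attaining it in general is as hard as tensor PCA. Sampling variation among the local Hessians is enough to cause this difficulty, since the hard instance has identical population Hessians.

The homogeneous model satisfies the quantile model of Wu and Shi (2026). Part (d) thus applies to every efficient quantile-based procedure. Appending covariates with zero coefficients gives the same lower bound for sparse slopes, with $s$ in place of $p$.

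Theorems 1–3 are unconditional, whereas Corollary 1(d) rests on Conjecture 1. Hardness is proved when $n$ is a large power of $m$, and the attack uses the honest designs. We do not locate the threshold for each fixed value of $\log n/\log m$. Algorithm 1 exchanges on the order of $m^d$ vectors and is not proposed for practical use; no numerical study is reported. Upper bounds for quantile scores, infinite variance, unknown supports and vanishing $\alpha$ remain open. So does a polynomial-time version of Corollary 1(b).

## Appendix A Probability tools and the good sites

We use three standard inequalities.

**Gaussian matrices** (Davidson and Szarek 2001). For a standard Gaussian $n_1\times n_2$ matrix with $n_1\le n_2$, each of the bounds $\sigma_{\max}\le\sqrt{n_2}+\sqrt{n_1}+y$ and $\sigma_{\min}\ge\sqrt{n_2}-\sqrt{n_1}-y$ fails with probability at most $e^{-y^2/2}$.

**Matrix Chernoff** (Tropp 2012, Theorem 1.1, applied to $Y_k\mathbf 1\{\|Y_k\|\le L\}$). For independent positive semidefinite $D\times D$ matrices $Y_k$,
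$$\mathbb P\Big\{\Big\|\sum_kY_k\Big\|>e^2\Big\|\sum_k\mathbb EY_k\Big\|+L\ell,\ \ \max_k\|Y_k\|\le L\Big\}\le De^{-\ell}.\tag{9}$$

**Gaussian series** (Tropp 2012, Theorem 1.5). A centered, jointly Gaussian $D_1\times D_2$ matrix $T$ satisfies, with probability at least $1-(D_1+D_2)e^{-\ell}$,
$$\|T\|^2\le2\ell\max\{\|\mathbb ET^{\mathsf T}T\|,\ \|\mathbb ETT^{\mathsf T}\|\}.\tag{10}$$

Put $C_0=4/(\gamma-\alpha)$. For Theorem 1, call an honest site *good* if $\|\xi_k\|^2\le C_0\sigma^2\bar n$. For Lemma 2, require instead that $\|\xi_{kt}\|^2\le C_0t^2\sigma^2n_t$ for all $t$. By Markov's inequality, each honest site fails with probability at most $2/C_0=(\gamma-\alpha)/2$, independently of the others.

By Hoeffding's inequality, there are at least $g$ good sites with probability $1-e^{-cm}$. We condition on the errors and fix a set $G$ of $g$ good sites. This does not change the law of the designs.

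## Appendix B Proof of Theorem 1

Taking $W=G$ or $W'=G$ in (1) gives
$$|\widehat\beta_j^{\rm ex}-\beta_j^*|\le\max\big\{|\widehat\beta_j(S)-\beta_j^*|:\ S\subseteq G,\ |S|\ge m-2b\big\}.$$
Replace $(X_k,\xi_k)$ by $(O_kX_k,O_k\xi_k)$, with independent Haar orthogonal matrices $O_k$. The honest fits are unchanged. The designs keep their law, and the errors are now uniform on spheres and independent of the designs. Hence $\mathbb E\exp\langle u,\xi_k\rangle\le\exp(C_0\sigma^2\|u\|^2/2)$ for $k\in G$.

For each such $S$, the stacked design satisfies $\mathbb EX_S^{\mathsf T}X_S\succeq2cNI$. Bernstein's inequality on a $1/4$-net gives $X_S^{\mathsf T}X_S\succeq cNI$, except with probability $2\cdot9^pe^{-c'N}$. Since $N\ge C_1\max(m,p)$, this holds for all $S$ with probability $1-2e^{-m}$.

On that event, $\widehat\beta_j(S)-\beta_j^*$ is conditionally sub-Gaussian with variance proxy $C_0\sigma^2\{(X_S^{\mathsf T}X_S)^{-1}\}_{jj}\le C\sigma^2/N$. A union bound over at most $2^mp$ pairs $(S,j)$ bounds the error by $C\sigma\sqrt{(m+\log p)/N}$, except with probability $e^{-m}$. $\square$

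## Appendix C Proof of Lemma 2

Put
$$\ell=10d\log(mp),\qquad\nu=n_d,\qquad\omega=1+p/\nu,\qquad\eta_0^2=C_3\,\ell\,(\omega/\sqrt m+1/\nu),$$
where $C_3$ is a large constant. When $C_2$ is large, the condition $\eta<1$ implies
$$n_t\ge n/(12t^2),\qquad\omega\le\sqrt m,\qquad\nu\ge2\ell,\qquad\ell\le m,\qquad\sqrt{2\ell}\,\eta_0\le\eta/c_\gamma.$$
All site indices below range over $G$.

### C.1 One and two random factors

A *letter* is a family $\Delta_k=A_0F_{kt}^{\mathsf T}$, $k\in G$, where $A_0$ is nonrandom and $\|A_0\|\le1$. Condition (2) gives $\|\Theta_k\|\le2\Lambda$. The variance formula for Gaussian quadratic forms then yields
$$\mathbb E\langle\Delta_k,Q\rangle^2\le C\|Q\|_F^2/\nu\quad\text{for every matrix }Q.\tag{11}$$
In particular, for $Q\succeq0$, both $\mathbb E\Delta_kQ\Delta_k^{\mathsf T}$ and $\mathbb E\Delta_k^{\mathsf T}Q\Delta_k$ are at most $C\nu^{-1}\operatorname{tr}(Q)I$.

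For a fixed $u$ with $\|u\|\le1$, except with probability $2e^{-\nu/2}$,
$$\|\Delta_k\|\le C\omega,\qquad\|\Delta_k\|_F^2\le Cp\omega,\qquad\|\Delta_ku\|^2\le C\omega.\tag{12}$$
These bounds follow from $\|X_{kt}\|^2\le C(n_t+p)$, from $\operatorname{rank}X_{kt}\le\min(n_t,p)$, and from $\|X_{kt}\Theta_k^{\mathsf T}u\|^2\le Cn_t$.

Applying (9) with (11) and (12) gives
$$\max\Big\{\Big\|\sum_k\Delta_k^{\mathsf T}\Delta_k\Big\|,\ \Big\|\sum_k\Delta_k\Delta_k^{\mathsf T}\Big\|\Big\}\le C(m\omega+\ell\omega^2)\le m^{3/2}\eta_0^2,\tag{13}$$
$$\Big\|\sum_k\Delta_kuu^{\mathsf T}\Delta_k^{\mathsf T}\Big\|\le C(m/\nu+\ell\omega)\le m\eta_0^2.\tag{14}$$
The same argument applies to the vectorized matrices $\Delta_k$. Their Gram matrix $\Gamma=(\langle\Delta_i,\Delta_{i'}\rangle)_{i,i'}$ therefore satisfies $\|\Gamma\|\le C(m/\nu+\ell p\omega)$.

Let $\Delta'$ be a letter from another fold. Let $\mathbf M$ be the block matrix whose $(i,k)$ block is $\Delta'_k\Delta_i$, so that the factor applied first indexes the *rows*. We claim that
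$$\|\mathbf M\|\le m\eta_0^2.\tag{15}$$

Write $\mathbf M\mathbf M^{\mathsf T}=\sum_kY_k$, where $Y_k$ has $(i,i')$ block $\Delta'_k\Delta_i\Delta_{i'}^{\mathsf T}\Delta_k'^{\mathsf T}$. Given $\Delta$, the $Y_k$ are independent. For a block vector $y=(y_i)$, inequality (11) gives
$$\mathbb E(y^{\mathsf T}Y_ky\mid\Delta)=\sum_{j=1}^p\mathbb E\Big(\Big\langle\Delta'_k,\sum_iy_i(\Delta_ie_j)^{\mathsf T}\Big\rangle^2\,\Big|\,\Delta\Big)\le\frac C\nu\sum_{i,i'}\langle y_i,y_{i'}\rangle\Gamma_{ii'}\le\frac C\nu\|\Gamma\|\|y\|^2.$$

Next, $\|Y_k\|=\|\sum_i\Delta_i^{\mathsf T}\Delta_k'^{\mathsf T}\Delta'_k\Delta_i\|$. Condition on a value of $\Delta'_k$ satisfying (12). The mean of this sum has norm at most $Cm\nu^{-1}p\omega\le Cm\omega^2$. Under (12), each term has norm at most $C\omega^4\le Cm\omega^2$. Thus (9) gives $\max_k\|Y_k\|\le C\ell m\omega^2$.

A second application of (9), conditional on $\Delta$, now gives
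$$\|\mathbf M\|^2\le C\big(m\|\Gamma\|/\nu+\ell^2m\omega^2\big)\le C\big(m^2/\nu^2+\ell^2m\omega^2\big).$$
This proves (15). The bounds (13)–(15) fail with total probability at most $Cm^2p^2e^{-\ell}$.

### C.2 Products of letters

Fix a word and the indices at all positions that carry neither $F$ nor $\zeta$. Extract a factor $\mu$ from each $B_k$; if $\mu=0$, words containing $B_k$ vanish. Transpose the product and absorb the normalized factors $B_k^{\mathsf T}$ into the letters and the initial vector.

What remains is the inner product of $\zeta_{k_t,t}$, or of $-\beta^*$, with
$$V=\Delta^{(a)}_{l_a}\cdots\Delta^{(1)}_{l_1}u,\qquad\|u\|\le1,$$
where the letters come from distinct folds. Assign $l_a$ to the columns, $l_{a-1}$ to the rows, and continue alternately. Write $V=V_{IJ}$, with row multi-index $I$ and column multi-index $J$. Let $\mathbf V$ and $\mathbf V'$ have the column vector $V_{IJ}$ as their $(I,J)$ and $(J,I)$ blocks, respectively.

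Suppose a group of consecutive letters is applied to a block matrix. Up to permutations of indices, the result is the product of two matrices: the group's own block matrix and the previous block matrix, each tensored with an identity. Norms are therefore submultiplicative over groups.

For $\mathbf V$, use the pairs $(a-1,a),(a-3,a-2),\dots$, each of which has the arrangement in (15). If $a$ is odd, the remaining first letter is a column letter acting on $u$, and (14) applies.

For $\mathbf V'$, the roles of rows and columns are exchanged. Use the pairs $(a-2,a-1),(a-4,a-3),\dots$. At most two letters remain, and (13) bounds each by $m^{3/4}\eta_0$. We obtain
$$\|\mathbf V\|\le(\sqrt m\,\eta_0)^a,\qquad\|\mathbf V'\|\le\sqrt m\,(\sqrt m\,\eta_0)^a.\tag{16}$$

### C.3 The final vector

For a word ending in $\beta^*$, the slice has norm at most $\|\mathbf V\|\|\beta^*\|$. This gives the second bound of the lemma.

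For a word ending in $\zeta$, assign its site index to the rows, so that $T_{(k,I),J}=\langle V_{IJ},\zeta_{kt}\rangle$. Conditionally on the errors, the $\zeta_{kt}$ are independent centered Gaussian vectors. They are independent of $V$, which uses other folds. Their covariances are at most $\tau^2I$, where $\tau=Ct^2\sigma/\sqrt n$.

For $y=(y_J)$ and $y'=(y'_{k,I})$, and conditionally on $V$,
$$\mathbb E\|Ty\|^2\le m\tau^2\|\mathbf Vy\|^2,\qquad\mathbb E\|T^{\mathsf T}y'\|^2\le\tau^2\sum_k\|\mathbf V'y'_{k,\cdot}\|^2.$$
By (10) and (16), $\|T\|\le\sqrt{2\ell}\,\tau m^{(a+1)/2}\eta_0^a$. For $a\ge1$, this is at most $\tau m^{(a+1)/2}(\eta/c_\gamma)^a$. For $a=0$, the slice is a Gaussian vector, and $\|T\|\le\tau(\sqrt m+\sqrt{2\ell})\le3\tau\sqrt m$ except with probability $e^{-\ell}$.

There are at most $p(d+1)(2m)^d$ choices of coordinate, word and fixed indices. Each fails with probability at most $C(dm^2p^2+m^d)e^{-\ell}$. By the choice of $\ell$, the total failure probability is at most $C/m$. $\square$

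## Appendix D The two constructions in the reduction

### D.1 Proof of Lemma 3

Write $q=2^f$ and index $x$ by $\mathbb F_r$. Identify the nonzero vectors $c\in\mathbb F_2^f$ with distinct elements of $\mathbb F_r$. Index the sites by pairs $(P,a)$, where $a\in\mathbb F_2^f$ and $P$ is a polynomial over $\mathbb F_r$ of degree less than $q/2$. Define
$$\chi_P(u)=\prod_{c:\langle u,c\rangle=1}x_{P(c)},\qquad s_{P,a}=-\sum_{u\ne0}(-1)^{\langle u,a\rangle}\chi_P(u).$$

Let $a_P$ be the sum in $\mathbb F_2^f$ of those $c$ for which $x_{P(c)}=-1$. Then $\chi_P(u)=(-1)^{\langle u,a_P\rangle}$. Orthogonality of characters gives $s_{P,a}=1-q\mathbf 1\{a=a_P\}$.

For each $u\ne0$, the product defining $\chi_P(u)$ has $q/2$ factors. By polynomial interpolation, $(\chi_P(u))_P$ lists the entries of $x^{\otimes q/2}$ exactly once, in an order that does not depend on $x$. Thus $s$ is the image of $x^{\otimes q/2}$ under a sum of $q-1$ linear maps, each of norm $\sqrt q$. $\square$

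### D.2 Proof of Lemma 4

*Construction.* For a set $I$ of at most $d$ sites, let $u_I$ be the shortest vector with first coordinate one that lies in $\ker X_k$ for all $k\in I$. In particular, $u_\varnothing=e_1$. Define the Hoeffding-type components
$$v_J=\sum_{I\subseteq J}(-1)^{|J\setminus I|}u_I.$$
The vector $v_J$ depends only on the designs in $J$, and its first coordinate is zero unless $J=\varnothing$. For $k\notin J$ and $|J|<d$,
$$v_J+v_{J\cup\{k\}}=\sum_{I\subseteq J}(-1)^{|J\setminus I|}u_{I\cup\{k\}}\in\ker X_k.\tag{17}$$
Put
$$v(s)=\sum_{|J|\le d}\Big(\prod_{l\in J}s_l\Big)v_J,\qquad(\mathcal AS)_k=X_k\sum_{|J|=d,\ k\notin J}S_J\,v_J,$$
where $S_J$ is the entry of the tensor $S$ at the increasing arrangement of $J$.

If $s_k=1$, then (17) cancels the terms $J$ and $J\cup\{k\}$ of $X_kv(s)$ in pairs. Only the sets of size $d$ that omit $k$ remain. This proves (6).

*Lengths.* Let $Z_J$ be the stacked designs of $J$ with the first column removed. The last $p-1$ coordinates of each $u_I$, $I\subseteq J$, lie in the row space of $Z_J$. So do those of $v_J$. By (17), for $J\ne\varnothing$,
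$$\|v_J\|^2\le\sigma_{\min}(Z_J)^{-2}\sum_{k\in J}\|X_kv_{J\setminus\{k\}}\|^2.$$
Since $p\ge100dn$, we have $\sigma_{\min}(Z_J)\ge\sqrt p/2$. Since $v_{J\setminus\{k\}}$ is independent of $X_k$, we have $\|X_kv_{J\setminus\{k\}}\|\le2\sqrt n\,\|v_{J\setminus\{k\}}\|$. These bounds hold for all $J$ and $k$, except with probability $Cm^de^{-n/2}$. Induction gives
$$\|v_J\|^2\le(16d/\kappa)^{|J|}.\tag{18}$$
The triangle inequality and $\kappa\le m$ now give the second bound in (7).

*Angles.* Let $J\ne J'$ have size $d$, and choose $k\in J\setminus J'$. Then $v_J$ is a signed sum of the vectors $w_I=u_{I\cup\{k\}}-u_I$ over $I\subseteq J\setminus\{k\}$. Put
$$U_I=\{w:\ w_1=0,\ X_lw=0\text{ for }l\in I\}.$$
This space has dimension at least $p/2$. By minimality, $u_I\perp U_I$. Hence $w_I$ is the shortest solution in $U_I$ of $X_kw=-X_ku_I$.

Condition on all designs other than $X_k$. This fixes $U_I$, $u_I$ and $v_{J'}$. Rotating $X_k$ within $U_I$ preserves both its law and $X_ku_I$. The direction of $w_I$ is therefore uniform in $U_I$. Except with probability $m^{-2d-1}$,
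$$|\langle w_I,v_{J'}\rangle|\le C\|w_I\|\|v_{J'}\|\sqrt{\log(m)/p}.$$
Möbius inversion gives $w_I=\sum_{I'\subseteq I}v_{I'\cup\{k\}}$, so $\|w_I\|\le C\kappa^{-1/2}$ by (18). With probability $1-O(1/m)$, all distinct pairs therefore satisfy
$$|\langle v_J,v_{J'}\rangle|\le C\kappa^{-(d+1)/2}\sqrt{\log(m)/p}.$$

*Operator norm.* Let $V$ be the matrix with columns $v_J$, $|J|=d$. Gershgorin's theorem, together with $\kappa\le m$ and $n\ge m^{3d}$, gives
$$\|V\|^2\le C\kappa^{-d}\Big\{1+\sqrt{m^{2d}\kappa^{d-2}\log(m)/n}\Big\}\le C\kappa^{-d}.$$
Let $V_{-k}$ consist of the columns with $k\notin J$. It is independent of $X_k$ and has rank at most $m^d\le n$. Thus $\|X_kV_{-k}\|\le3\sqrt n\,\|V\|$, except with probability $e^{-n/2}$. Finally,
$$\|\mathcal A\|^2\le\sum_k\|X_kV_{-k}\|^2\le CN\kappa^{-d}.\qquad\square$$
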